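# Approximability of convex covers of the union of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given convex polytopes with union $S$, we want to write $S$ as a union of as few convex sets as possible. In $\mathbb R^3$ we approximate the minimum within a factor $O(\log N)$ in time $N^{O(\log N)}$, where $N$ is the input length, in two settings: (1) the cover is exact, and both it and the optimum take their vertices from a given finite set; (2) the optimum is unrestricted, and our pieces may protrude from $S$ by a tolerance given in binary. In polynomial time the factor is $O(N^{\varepsilon})$, for any fixed $\varepsilon>0$. The logarithmic factor is optimal up to a constant unless NP has randomized quasi-polynomial algorithms. For $k$ polytopes in $\mathbb R^4$, approximation within $k^{1-\varepsilon}$ is NP-hard.

*Keywords:* Polyhedron; Union; Convex cover; Approximation algorithm

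## 1. Introduction

A *convex cover* of a set $S\subseteq\mathbb R^d$ is a finite family of closed convex sets, called *pieces*, whose union is $S$. The pieces may overlap. Nonconvex polyhedral sets are commonly stored in this form, and the cost of working with them grows with the number of pieces.

In this paper we study how well the smallest cover can be approximated. Bemporad, Fukuda and Torrisi [6] showed how to recognize that two polyhedra can be replaced by one. Their purpose was to shrink piecewise affine control laws by merging regions that share an affine function. That purpose raises a question which no single convexity test answers: given all these regions, how close can one come to the shortest description of their union?

Geyer et al. [14] merge optimally over the arrangement of the given hyperplanes, in exponential worst-case time. Approximation guarantees are known in the plane, where the exact problem is $\exists\mathbb R$-complete [3]. Eidenbenz and Widmayer [13] obtained the factor $O(\log N)$ for polygons and proved APX-hardness, and Browne et al. [8] obtained a constant factor for simple polygons. In $\mathbb R^3$, Chazelle's decomposition [9] has optimal size in the worst case, but is not compared with the optimum of the given instance. Aamand et al. [1] proved logarithmic hardness in $\mathbb R^3$ for pieces that must be small rather than convex. For convex covers in $\mathbb R^3$ we know of no earlier guarantee of subpolynomial size, and of no superconstant hardness result.

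Our algorithms rest on Theorem 3 in Section 3. It says that a 3-polytope keeps a large part of any given weight when it is replaced by a suitable subpolytope whose surface can be assembled along short boundaries. Such subpolytopes can be found by dynamic programming (Section 4). For every integer $\ell\ge1$ this gives the factor $O(N^{1/\ell}\log N)$ in time $N^{O(\ell)}$. Theorem 4 proves this for exact covers with vertices in a given finite set. Theorem 5 proves it against the unrestricted optimum, for pieces that may protrude by a given tolerance. Combining sampling with planar separators is an idea of Adamaszek, Har-Peled and Wiese [4]. The closest applications of it are planar convex decomposition [5] and covering points by halfspaces in $\mathbb R^3$ [18]. Here the solutions of the subproblems must also fit together into one convex set, and the envelope construction of [6] provides this.

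Theorem 6 shows that the factor $O(\log N)$ cannot be improved in $\mathbb R^3$, unless NP has randomized quasi-polynomial algorithms. Theorem 7 shows that in $\mathbb R^4$ the problem is as hard to approximate as graph coloring. We do not know whether the logarithmic factor can be reached in polynomial time, or whether the tolerance in Theorem 5 can be removed.

## 2. Preliminaries on convex polytopes

The input consists of full-dimensional polytopes $P_1,\dots,P_k$, the *regions*, given by rational inequalities. Their union is $S$, and $\mathrm{opt}(S)\le k$ is the least number of pieces in a convex cover of $S$. We put $S^\delta=S+[-\delta,\delta]^d$. The binary length of the whole input, including any further data, is $N$.

Until Section 8 we take $d=3$. A *cell* of an arrangement is a closed full-dimensional cell. In fixed dimension, convex hulls, arrangements and triangulations can be computed in polynomial time. In particular, we can test whether a tetrahedron lies in $S$.

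A *weight* $\mu$ is a finite set of points with nonnegative rational masses, and $\mu(X)$ is the total mass in $X$. We use two classical results.

**Theorem 1** (Planar separators [15]). *From a planar graph with $s$ nonnegatively weighted vertices one can delete at most $\sqrt{8s}$ vertices so that every remaining component has at most $2/3$ of the total weight.*

**Theorem 2** (Nets for halfspaces [16,19]). *There is a constant $c_0\ge1$ with the following property. For every weight $\nu$ on a finite set $A\subset\mathbb R^3$ and every integer $r\ge1$, there is $R\subseteq A$ with $|R|\le r$ such that every open halfspace disjoint from $R$ has weight at most $c_0\nu(A)/r$.*

The weighted form follows from the usual one on replacing each point by slightly perturbed copies.

A *surface* $T$ of a 3-polytope $Q$ is a set of triangles obtained by triangulating each facet with diagonals. If $Q$ has $v$ vertices, then $|T|=2v-4$. Triangles are *adjacent* if they share an edge, and the adjacency graph is planar. A point *sees* a triangle if it strictly violates the inequality of the facet containing that triangle.

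**Lemma 1.** *The triangles seen by a point $p\notin Q$ form a nonempty connected set.*

**Proof.** Put the origin in the interior of $Q$. The violated facets correspond to the vertices $y$ of the polar polytope with $p^{\mathrm T}y>1$. From each such vertex an increasing edge path leads to the face maximizing $p^{\mathrm T}y$, whose graph is connected. So the violated facets are connected through shared edges, and hence so are their triangles. □

For $U\subseteq T$, let $\partial U$ be the set of edges that lie in exactly one triangle of $U$. Note that $\partial U=\partial(T\setminus U)$. We say that $U$ has *width at most $\beta$* if $|\partial U|\le\beta$ and either $|U|\le1$, or $U$ is the disjoint union of two nonempty sets of width at most $\beta$. For $U=T$ this is the carving width [20] of the adjacency graph.

**Lemma 2.** *Let $U\subseteq T$.*

(a) *Given three nonnegative weightings of $U$, there is $F\subseteq U$ with $|F|\le17\sqrt{|U|}$ such that every component of $U\setminus F$ has at most half of each total weight.*

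(b) *$U$ has width at most $|\partial U|+180\sqrt{|U|}$.*

**Proof.** For (a), apply Theorem 1 at most twice for each weighting, and note that $6\sqrt8<17$.

For (b), use induction on $|U|$, and take $F$ from (a) with unit weights. Any union of components of $U\setminus F$ and triangles of $F$ has its boundary edges in $\partial U$ or among the edges of $F$. So it has at most $|\partial U|+51\sqrt{|U|}$ of them. By induction, each component has width at most $|\partial U|+(51+180/\sqrt2)\sqrt{|U|}$, which is within the claimed bound. Now assemble $U$ by adding the components and the triangles of $F$ one at a time. □

## 3. Key theorem for 3-polytopes

We first show that a polytope can be enlarged independently over nonadjacent parts of its surface.

**Lemma 3.** *Let $T$ be a surface of $Q$. Let $U_1,U_2\subseteq T$ be disjoint, with no triangle of one adjacent to a triangle of the other. For $i=1,2$, let $A_i$ be a finite set of points that see only triangles of $U_i$, and let $Q_i=\mathrm{conv}(Q\cup A_i)$. Then $Q_1\cup Q_2$ is convex and $Q_1\cap Q_2=Q$. In particular,*
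$$\mathrm{conv}(Q_1\cup A_2)\setminus Q_1=Q_2\setminus Q. \tag{1}$$

**Proof.** The points that see only triangles of $U_i$ form a closed convex polyhedron $E_i\supseteq Q_i$, and $E_1\cap E_2=Q$. The points that see only triangles of $U_1\cup U_2$ form a convex polyhedron $E$, which plays the role of the envelope in [6]. By Lemma 1, $E=E_1\cup E_2$. Thus a segment from $q_1\in Q_1$ to $q_2\in Q_2$ contains a point $z\in E_1\cap E_2=Q$. Since $[q_i,z]\subseteq Q_i$, the segment lies in $Q_1\cup Q_2$. □

Let $V$ be the vertex set of a 3-polytope, and let $\mu$ be a weight. Fix an integer $r$ for which $\varepsilon:=136c_0/\sqrt r$ is at most $1/2$.

**Lemma 4.** *Let $Q$ be a 3-polytope with vertices in $V$ and surface $T$. Let $U\subseteq T$ and $A\subseteq V\setminus Q$ be such that the points of $A$ see only triangles of $U$. Suppose that*
$$|U|\le2r,\qquad |\partial U|\le204\sqrt r,\qquad |A|<2^h$$
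*for an integer $h\ge0$. Then there are $B\subseteq A$ and a surface $T^*\supseteq T\setminus U$ of $Q^*=\mathrm{conv}(Q\cup B)$ such that $U^*=T^*\setminus(T\setminus U)$ has width at most $460\sqrt r$ and*
$$\mu(Q^*\setminus Q)\ge(1-\varepsilon)^h\,\mu\bigl(\mathrm{conv}(Q\cup A)\setminus Q\bigr).$$

**Proof.** We use induction on $h$. For $h=0$ the set $A$ is empty, and Lemma 2(b) gives the claim. Let $h\ge1$ and $G=\mathrm{conv}(Q\cup A)\setminus Q$.

*Adding a net.* By Carathéodory's theorem, each weighted point $x\in G$ lies in $\mathrm{conv}(Q\cup\sigma(x))$ for some $\sigma(x)\subseteq A$ of size at most four. Define a weight on $A$ by
$$\nu(a)=\mu\{x\in G: a\in\sigma(x)\}.$$
Then $\nu(A)\le4\mu(G)$. Take $R$ from Theorem 2 and put $Q'=\mathrm{conv}(Q\cup R)$.

No point of $R$ sees a triangle of $T\setminus U$, so these triangles lie in facets of $Q'$. Noncrossing diagonals of a convex polygon extend to a triangulation. Hence $Q'$ has a surface $T'\supseteq T\setminus U$. The set $U'=T'\setminus(T\setminus U)$ satisfies $\partial U'=\partial U$ and $|U'|=|U|+2|R|\le4r$.

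*Separating.* As $V$ is in convex position, each $a\in A\setminus R$ sees some triangle $\tau(a)$ of $T'$. All triangles that it sees are in $U'$. Apply Lemma 2(a) to $U'$, giving a triangle $\tau$ the following three weights: one, the number of its edges in $\partial U$, and the number of points $a$ with $\tau(a)=\tau$. We obtain $F$ with $|F|\le34\sqrt r$. The components $U_1,\dots,U_s$ of $U'\setminus F$ satisfy
$$|U_i|\le2r,\qquad |\partial U_i|\le\tfrac12|\partial U|+3|F|\le204\sqrt r .$$

Let $A_0$ consist of the points of $A\setminus R$ that see a triangle of $F$. By Lemma 1, the other points of $A\setminus R$ fall into sets $A_1,\dots,A_s$, where those of $A_i$ see only triangles of $U_i$. The third weighting gives $|A_i|<2^{h-1}$ for $i\ge1$.

The points that see a given triangle of $T'$ form an open halfspace disjoint from $R$. Therefore
$$\nu(A_0)\le34\sqrt r\cdot4c_0\,\mu(G)/r=\varepsilon\mu(G).$$
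Every weighted point $x\in G$ with $\sigma(x)\cap A_0=\emptyset$ lies in $\mathrm{conv}(Q'\cup A_1\cup\dots\cup A_s)$. Put $G_i=\mathrm{conv}(Q'\cup A_i)\setminus Q'$. By repeated use of (1), that convex hull is the disjoint union of $Q'$ and the $G_i$. Hence
$$\mu(Q'\setminus Q)+\sum_{i=1}^s\mu(G_i)\ge(1-\varepsilon)\mu(G). \tag{2}$$

*Treating the components.* Start with $Q_0=Q'$ and $T_0=T'$. Suppose we have built
$$Q_{i-1}=\mathrm{conv}(Q'\cup B_1\cup\dots\cup B_{i-1}),\qquad B_j\subseteq A_j,$$
with a surface $T_{i-1}\supseteq T'\setminus(U_1\cup\dots\cup U_{i-1})$. This surface still contains $U_i$ and all its neighbors in $T'$. A point of $A_i$ sees a triangle of $U_i$ and none of these neighbors. By Lemma 1 it sees only triangles of $U_i$ in $T_{i-1}$.

The induction hypothesis therefore applies to $(Q_{i-1},T_{i-1},U_i,A_i)$. It yields $B_i$, $Q_i$ and $T_i$, in which $U_i$ is replaced by a set $U_i^*$ of width at most $460\sqrt r$. By (1), $\mathrm{conv}(Q_{i-1}\cup A_i)\setminus Q_{i-1}=G_i$. Thus
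$$\mu(Q_i\setminus Q_{i-1})\ge(1-\varepsilon)^{h-1}\mu(G_i).$$
Together with (2), this proves the weight bound for $Q^*=Q_s$.

Finally, for $T^*=T_s$ we have $U^*=F\cup U_1^*\cup\dots\cup U_s^*$ and $\partial U_i^*=\partial U_i$. Add the sets $U_i^*$ and the triangles of $F$ one at a time. Every partial union has at most $|\partial U|+3|F|\le306\sqrt r$ boundary edges, which proves the width bound. □

**Theorem 3.** *There is a constant $c_1$ with the following property. Let $C$ be a 3-polytope with $v$ vertices, let $\mu$ be a weight, and let $\ell\ge1$. Then some vertices of $C$ span a 3-polytope $C'$ that has a surface of width at most $c_1\ell$ and satisfies*
$$\mu(C')\ge v^{-1/\ell}\mu(C).$$

**Proof.** Take $r=\lceil(544c_0\ell)^2\rceil$, so that $\varepsilon\le1/(4\ell)$. Let $Q$ be a tetrahedron spanned by vertices of $C$, and let $A$ contain the other vertices. Apply Lemma 4 with $U=T$ and $h=\lceil\log_2v\rceil\le2\log_2v$. Since $1-\varepsilon\ge4^{-\varepsilon}$, we have $(1-\varepsilon)^h\ge v^{-4\varepsilon}\ge v^{-1/\ell}$. □

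## 4. Algorithm for a single piece

Let $Z$ be a finite set of rational points and $\mu$ a weight on rational points. We look for a heavy 3-polytope inside $S$ with vertices in $Z$. By Theorem 3 it is enough to search among surfaces of width at most $\beta=c_1\ell$.

Fix a center and move it to the origin. A *tile* is a cyclically ordered triple $\tau=(a,b,c)$ of points of $Z$ such that $\det(a,b,c)>0$ and the tetrahedron $\Delta_\tau=\mathrm{conv}\{0,a,b,c\}$ lies in $S$. Its *sides* are $(a,b)$, $(b,c)$ and $(c,a)$. Let $\lambda_\tau$ be the linear function equal to 1 at $a,b,c$.

The side $(a,b)$ of $\tau$ *fits* the side $(b,a)$ of $\tau'=(b,a,c')$ if $\lambda_\tau(c')\le1$. This relation is symmetric, because $\lambda_\tau-\lambda_{\tau'}$ vanishes on the plane through $0,a,b$, which separates $c$ from $c'$.

Call a point *generic* if it lies on no plane spanned by two linearly independent points of $Z$, and fix a generic point $\xi$. The *index* of a list of tiles is the number of its tiles with $\xi\in\mathrm{cone}(\tau)$. The next lemma is a form of the convexity test of Mehlhorn et al. [17].

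**Lemma 5.** *Suppose a list of tiles has index 1 and all its sides are matched in fitting pairs. Then every generic point lies in exactly one of its cones, and*
$$\bigcup_\tau\Delta_\tau=\{x:\lambda_\tau(x)\le1\text{ for all }\tau\}. \tag{3}$$

**Proof.** Consider segments with generic endpoints that avoid the lines joining the origin to points of $Z$. Any two generic points can be perturbed slightly to become the ends of such a segment. The segment leaves a cone through a wall exactly when it enters the cone matched along that wall. So all generic points lie in equally many cones, namely one.

Along such a segment, the function equal to $\lambda_\tau$ on $\mathrm{cone}(\tau)$ is continuous. It is convex because matched sides fit. A convex piecewise linear function dominates each of its linear pieces. By continuity, $\lambda_\tau\le\lambda_{\tau'}$ on $\mathrm{cone}(\tau')$ for all $\tau,\tau'$. This gives (3). □

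The set (3) is a polytope inside $S$ with vertices in $Z$, and it has at most one facet per tile. *Charge* a weighted point $x$ to $\tau$ if $x\in\Delta_\tau$ and $x+t\xi\in\mathrm{cone}(\tau)$ for all small $t>0$. The point $x+t\xi$ is generic for small $t>0$. Hence the total mass charged to the tiles in Lemma 5 is the weight of the polytope (3).

A *patch* is a list of tiles with some sides matched in fitting pairs. Its *rim* consists of the unmatched sides, each recorded together with its tile. We require that no two sides in the rim have the same pair of endpoints. The *signature* of a patch consists of its number of tiles, its index and its rim. Its weight is the total mass charged to its tiles.

Two patches can be *joined* if, whenever their rims contain sides with the same endpoints, these sides fit. The join concatenates the lists and matches those sides. Whether the join exists, and its signature, depend only on the two signatures.

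**Algorithm 4.1.**

1. **for** each centroid of four affinely independent points of $Z$ **do**
2. &emsp;Take it as the center, choose $\xi$, and store every tile as a patch;
3. &emsp;**for** $j=2,\dots,2|Z|$ **do**
4. &emsp;&emsp;Form all joins of two stored patches that have $j$ tiles, index at most 1, and at most $\beta$ sides in the rim;
5. &emsp;&emsp;Store one heaviest join for each signature;
6. &emsp;**endfor**;
7. &emsp;Output the polytope (3) of every stored patch with empty rim and index 1;
8. **endfor**.

**Proposition 1.** *Algorithm 4.1 runs in time $|Z|^{O(\ell)}N^{O(1)}$ and outputs 3-polytopes inside $S$ with vertices in $Z$. For every such polytope $C$, with $f$ facets, it outputs a polytope $D$ with at most $4f$ facets and $\mu(D)\ge|Z|^{-1/\ell}\mu(C)$.*

**Proof.** There are $|Z|^{O(\beta)}$ signatures, which gives the time bound. Lemma 5 shows that the outputs are as stated.

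Take $C'$ and its surface $T$ from Theorem 3. One of the centers is interior to $C'$. For this center the triangles of $T$ are tiles, adjacent ones fit, and $T$ has index 1. Consider the sets in the recursive decomposition that defines the width of $T$. By induction on their size, each has the same signature as a stored patch of at least the same weight.

For $T$ itself this gives an output $D$ with $\mu(D)\ge\mu(C')$ and at most $|T|$ facets. By Euler's formula $C$ has at most $2f-4$ vertices, so $|T|\le4f$. □

**Remark 1.** With $\ell=\lceil\varepsilon^{-1}\ln|Z|\rceil$, this finds a $(1-\varepsilon)$-approximation to the heaviest 3-polytope in $S$ with vertices in $Z$, for any $\varepsilon>0$.

## 5. Algorithm for covers with prescribed vertices

A *$Z$-cover* is a convex cover of $S$ by 3-polytopes with vertices in $Z$. We assume that one exists, as is the case when $Z$ contains the vertices of the regions. We treat two costs at once: either every piece costs 1, or every piece costs its number of facets. Let $n$ be $|Z|$ plus the number of input inequalities.

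**Algorithm 5.1.**

1. Form the arrangement of the facet planes of the regions and all planes spanned by points of $Z$;
2. **let** $W$ contain one interior point of each cell in $S$;
3. **while** $W\ne\emptyset$ **do**
4. &emsp;Run Algorithm 4.1 with unit masses on $W$;
5. &emsp;Select an output $D$ minimizing $\mathrm{cost}(D)/|D\cap W|$, and delete its points from $W$;
6. **endwhile**;
7. **return** the selected polytopes.

**Theorem 4.** *For $S\subset\mathbb R^3$, either cost, and every integer $\ell\ge1$, Algorithm 5.1 returns in time $n^{O(\ell)}N^{O(1)}$ a $Z$-cover whose cost is $O(n^{1/\ell}\log n)$ times the least cost of a $Z$-cover.*

**Proof.** The set $S$ and every 3-polytope with vertices in $Z$ are unions of cells. So the selected polytopes cover $S$ once they cover the initial set $W$, which has $O(n^9)$ points.

Let $\gamma$ be the least cost of a $Z$-cover. At every stage, some piece $C$ of an optimal $Z$-cover has $\mathrm{cost}(C)/|C\cap W|\le\gamma/|W|$. By Proposition 1, step 5 pays at most $4n^{1/\ell}\gamma/|W|$ per deleted point. Summing the harmonic series, as in [10], bounds the total cost by $O(n^{1/\ell}\gamma\log n)$. The time bound follows from Proposition 1. □

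**Corollary 1.** *In time $N^{O(\log N)}$ one can compute an exact convex cover of $S\subset\mathbb R^3$ whose cost is within $O(\log N)$ of that of every cover by polytopes cut out by facet planes of the regions.*

**Proof.** Let $Z$ be the vertex set of the arrangement of those planes, and let $\ell=\lceil\log_2n\rceil$. □

The covers used for comparison include all those obtained by replacing groups of regions with convex union by that union. The computed cover may use new planes.

## 6. Algorithm for unrestricted covers

An optimal cover may need irrational vertices [3], and no suitable set $Z$ is given. We generate vertex sets as we go, by iterative reweighting in the manner of [7]. The following standard estimate turns volume into a finite weight.

**Lemma 6.** *For a rational tetrahedron $\Delta$ and an integer $s\ge1$ one can compute a weight $\mu$ on at most $s^3$ points of $\Delta$ such that $|\mu(D)-\mathrm{vol}(D\cap\Delta)|=O(\mathrm{vol}(\Delta)/s)$, uniformly over all closed convex sets $D$.*

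**Proof.** By an affine map, assume that $\Delta$ is the standard simplex in the unit cube. Divide the cube into $s^3$ equal cubes, and put mass $s^{-3}$ at the center of each one contained in $\Delta$. Only cubes meeting the boundary of $D\cap\Delta$ contribute to the error. They lie within distance $\sqrt3/s$ of the boundary of a convex subset of the unit cube, so their total volume is $O(1/s)$. □

Let a rational tolerance $\delta>0$ be part of the input. Put
$$\gamma=\delta/3,\qquad \Gamma=[-\gamma,\gamma]^3,\qquad \rho=\lceil N^{1/\ell}\rceil,\qquad \eta=\frac1{4k\rho},$$
$$L=\Bigl\lceil\log_2\frac{\mathrm{vol}\,S^\gamma}{\mathrm{vol}\,\Gamma}\Bigr\rceil,\qquad M=8k\rho L .$$
The *obstacles* are those cells of the arrangement of the facet planes of the polytopes $P_i+2\Gamma$ that are not contained in $S^{2\gamma}$.

**Algorithm 6.1.**

1. **let** $\omega$ be Lebesgue measure restricted to $S^\gamma$;
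2. **for** $i=1,\dots,M$ **do**
3. &emsp;Compute a weight $\mu$ with $|\mu(D)-\omega(D)|\le\eta\,\omega(\mathbb R^3)$ for all closed convex $D$;
4. &emsp;For each weighted point choose a cube of the grid $\gamma\mathbb Z^3$ containing it, and **let** $Z$ be the set of corners of these cubes;
5. &emsp;Run Algorithm 4.1 on $S^{2\gamma}$, $Z$ and $\mu$, with the least integer parameter $\ell'\ge1$ such that $|Z|^{1/\ell'}\le\rho$, and **let** $D$ be its heaviest output;
6. &emsp;For each obstacle choose a halfspace that contains $D$ and misses the interior of the obstacle, and **let** $E_i$ be their intersection;
7. &emsp;Halve the density of $\omega$ on $E_i$;
8. **endfor**;
9. Form the arrangement of the facet planes of the regions and of all $E_i+\Gamma$;
10. **return** a greedy cover of its cells in $S$ by polytopes $E_i+\Gamma$.

**Theorem 5.** *For $S\subset\mathbb R^3$, rational $\delta>0$ and every integer $\ell\ge1$, Algorithm 6.1 returns in time $N^{O(\ell)}$ a family of $O(N^{1/\ell}\log N)\cdot\mathrm{opt}(S)$ convex polytopes whose union contains $S$ and is contained in $S^\delta$.*

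**Proof.** Each $E_i$ is full-dimensional and misses the interiors of all obstacles. Hence $E_i\subseteq S^{2\gamma}$ and $E_i+\Gamma\subseteq S^\delta$.

We next bound the running time. The numbers $M$ and $1/\eta$ and the number of obstacles are $N^{O(1)}$. The vertices of $D$ belong to one fixed grid. A basic solution of a linear system in four unknowns therefore gives each halfspace in step 6 with $N^{O(1)}$ bits, whatever the round. Thus the density of $\omega$ is always constant on the interiors of the cells of an arrangement of size $N^{O(1)}$. For step 3, triangulate these cells and apply Lemma 6 with $s=O(1/\eta)$. This gives $|Z|=N^{O(1)}$ and $\ell'=O(\ell)$, and the time bound follows.

Write $\kappa=\mathrm{opt}(S)$, and consider a round with total mass $w=\omega(\mathbb R^3)$. Some piece $C$ of an optimal cover has $\omega(C+\Gamma)\ge w/\kappa$. The cubes chosen for the weighted points in $C+\Gamma$ span a 3-polytope with vertices in $Z$. It lies in $C+2\Gamma\subseteq S^{2\gamma}$ and has weight at least $(1/\kappa-\eta)w$. By Proposition 1,
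$$\omega(E_i)\ge\Bigl(\frac{1/\kappa-\eta}{\rho}-\eta\Bigr)w\ge\frac{w}{2\rho\kappa}.$$
So the final mass is at most $\mathrm{vol}(S^\gamma)\exp(-M/(4\rho\kappa))$.

Suppose that $p\in S$ lies in $t$ of the polytopes $E_i+\Gamma$. Every point of $p+\Gamma$ then lies in at most $t$ of the $E_i$, so the final mass is at least $2^{-t}\mathrm{vol}\,\Gamma$. Comparing the two bounds gives
$$t\ge\frac{M}{4\rho\kappa}-L\ge\frac{M}{8\rho\kappa}.$$
By averaging, each greedy choice in step 10 covers at least a fraction $1/(8\rho\kappa)$ of the remaining cells. There are $N^{O(1)}$ cells, so $O(\rho\kappa\log N)$ choices suffice. □

Taking $\ell=\lceil\log_2N\rceil$ in Theorems 4 and 5 gives the factor $O(\log N)$. Taking a constant $\ell>1/\varepsilon$ gives the factor $O(N^\varepsilon)$ in polynomial time.

## 7. Lower bound in dimension three

Let $\Sigma_1,\dots,\Sigma_m$ cover a ground set of $n$ elements, and let $\kappa$ be the size of a smallest subcover. For some constant $c_2>0$ it is NP-hard to approximate $\kappa$ within $c_2\log(mn)$ [12]. We build a random polyhedral set whose optimum is proportional to $\kappa$. Put
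$$q=64nm^3,\qquad p=mq,\qquad b=8mp,\qquad R=bq,\qquad D=9pR .$$

The *sites* are the points $(\alpha D,\alpha'D)$ with integers $1\le\alpha\le p$ and $1\le\alpha'\le q$. Give each site a *label*, chosen independently and uniformly from the ground set. For a site $g$ and $u=(x,y)$, put
$$f_g(u)=|u|^2-|u-g|^2 ,$$
which is affine in $u$. Let $\Omega=[D/2,(p+\frac12)D]\times[D/2,(q+\frac12)D]$ and $H=D^2+\max_{u\in\Omega}|u|^2$. Define the polytopes
$$K=\{(u,z): u\in\Omega,\ f_g(u)\le z\le H\text{ for all sites }g\},$$
$$K_j=\{(u,z)\in K: z\ge f_g(u)+D^2/2\text{ for all sites $g$ with label outside }\Sigma_j\}.$$

Write $\|x\|$ for the distance from $x$ to the nearest multiple of $D$. The regions are the connected components of each of the following sets:

(i) $K\cap\{1\le\|x\|\le b-1\}$ and $K\cap\{\|x\|\ge b+1\}$;

(ii) $K\cap\{1\le\|y\|\le3\}$ and $K\cap\{\|y\|\ge R\}$;

(iii) $K_j\cap\{\,|\,\|y\|-b/j\,|\le3\}$, for $j=1,\dots,m$;

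(iv) $K\cap\{\|x\|\le1,\ \|y\|\le1\}$.

All regions are 3-polytopes, and their total encoding length is polynomial in $mn$. There are $3p+3q+2+2mq\le10p$ regions of types (i)–(iii). Each site $g$ has one region of type (iv), its *pocket*, which contains the *marker* $\hat g=(g,|g|^2)$.

**Lemma 7.** *For every labeling, $\mathrm{opt}(S)\le12p\kappa$.*

**Proof.** For each line $x=jy+tD$ through a site, with $1\le j\le m$ and $t$ an integer, put
$$C_{j,t}=K_j\cap\{|x-jy-tD|\le j+1\}.$$
There are at most $2p$ such lines for each $j$.

We claim that $C_{j,t}\subseteq S$. Consider a point of $C_{j,t}$ that lies in no region of type (i) or (ii). Then $\|x\|<b+1$ and $\|y\|<R$. Let $(x',y')$ be its offset from the nearest site. The numbers $x-jy-tD$ and $x'-jy'$ differ by a multiple of $D$. Their difference is at most $(m+2)R<D$, so they are equal, and $|x'-jy'|\le j+1$.

If $\|x\|<1$, it follows that $\|y\|\le3$, and the point lies in a pocket. Otherwise $|\,\|x\|-b\,|<1$. Then $|\,\|y\|-b/j\,|\le3$, and the point lies in a region of type (iii). This proves the claim.

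If $u\in g+[-1,1]^2$ and $g'\ne g$ is another site, then
$$f_g(u)-f_{g'}(u)\ge(D-1)^2-2\ge D^2/2 .$$
So $C_{j,t}$ contains the pocket of every site on its line with label in $\Sigma_j$. Hence $S$ is covered by the regions of types (i)–(iii) and the $C_{j,t}$ with $\Sigma_j$ in a smallest subcover. These are at most $10p+2p\kappa$ pieces. □

**Lemma 8.** *Let $g\ne g'$ be sites with $[\hat g,\hat g']\subseteq S$. Then, for some $j\in\{1,\dots,m\}$, the vector $g'-g$ is parallel to $(j,1)$ or $(-j,1)$, and both labels are in $\Sigma_j$.*

**Proof.** Write $g'-g=D(\alpha,\alpha')$. We examine one *test point* $(u,z)$ of the segment near $\hat g$.

If $\alpha=0$, take the point with $|u-g|=4$. It has $\|x\|=0$ and $\|y\|=4$, so it lies in no region, a contradiction.

Hence $\alpha\ne0$. Take the point whose first coordinate differs from that of $g$ by $b$. It has
$$\|x\|=b,\qquad \|y\|=b\,|\alpha'/\alpha|<R ,$$
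and $\|y\|$ is either 0 or at least $b/p\ge8$. It can therefore lie only in a region of type (iii), say for the index $j$. If $|\alpha|\ne j|\alpha'|$, then $|\,\|y\|-b/j\,|\ge b/(mp)=8$, which is impossible. This gives the direction.

At the test point,
$$z-f_g(u)=|u-g|\,|g'-g|\le2R\cdot2pD<D^2/2 .$$
Since the point is in $K_j$, the label of $g$ is in $\Sigma_j$. By symmetry, so is that of $g'$. □

**Lemma 9.** *With probability at least $1-e^{-3p}$, we have $\mathrm{opt}(S)>p\kappa/4$.*

**Proof.** A *$j$-line* is a line through a site with direction $(\pm j,1)$. There are at most $4mp$ such lines in all, and each contains at most $q$ sites. A set $\mathcal L$ of these lines *serves* a site if, for some $j$, the site lies on a $j$-line of $\mathcal L$ and has its label in $\Sigma_j$.

Fix $\mathcal L$ with $|\mathcal L|\le p\kappa/4$. At least $3pq/4$ sites lie on fewer than $\kappa$ of its lines. Fewer than $\kappa$ sets do not cover the ground set. So each of these sites is unserved with probability at least $1/n$, independently, and the expected number unserved is at least $48pm^3$. By the Chernoff bound, the probability that at most $24pm^3$ are unserved is at most $e^{-6pm^3}$. There are at most $2^{4mp}$ choices of $\mathcal L$. Thus, with probability at least $1-e^{-3p}$, every such $\mathcal L$ leaves more than $24pm^3$ sites unserved.

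Suppose that this event holds and that $S$ has a cover with at most $p\kappa/4\le pm/4$ pieces. Consider the sites whose markers lie in one piece. By Lemma 8 they determine at most $2m$ directions.

If these sites are not collinear, there are at most $4m^2$ of them. Indeed, they lie on at most $2m$ lines through any one of them. Each such line holds at most $2m$, since these are joined in distinct directions to a site off the line.

If they are collinear and there are at least two, then a single $j$-line serves them all, by Lemma 8. Let $\mathcal L$ consist of the lines obtained in this way. It leaves at most $4m^2\cdot pm/4=pm^3$ sites unserved, a contradiction. □

**Theorem 6.** *There is a constant $c>0$ with the following property. Unless every problem in NP has a bounded-error randomized quasi-polynomial algorithm, no quasi-polynomial algorithm approximates the minimum convex cover in $\mathbb R^3$ within $c\log N$. The same holds for $Z$-covers with unit costs, and for covers with a given tolerance as in Theorem 5.*

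**Proof.** Suppose an algorithm with ratio $\theta$ returns $s$ pieces. By Lemmas 7 and 9, with high probability
$$\kappa<4s/p\le48\,\theta\kappa .$$
Since $\log N=O(\log(mn))$, the first claim follows from [12].

For $Z$-covers, let $Z$ contain the vertices of all regions and all $C_{j,t}$. The cover in Lemma 7 is then a $Z$-cover.

For covers with tolerance, note that Lemma 9 uses only that the pieces are convex, cover the markers, and avoid the test points lying outside $S$. There are polynomially many test points, all rational. So we can compute in polynomial time a $\delta>0$ for which those outside $S$ are also outside $S^\delta$. □

## 8. Lower bound in dimension four

In $\mathbb R^4$ every two vertices of a cyclic polytope span an edge, so any graph can be encoded by obstructing edges. Cyclic polytopes have been used in this way for related questions [2,11]. We choose the obstructions so that covering the rest of the polytope requires no further pieces.

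**Theorem 7.** *From a graph $G$ with $k\ge5$ vertices one can construct in polynomial time regions $P_1,\dots,P_k\subset\mathbb R^4$ such that $\mathrm{opt}(S)$ is the chromatic number of $G$. Consequently, for every $\varepsilon>0$, approximating $\mathrm{opt}(S)$ within $k^{1-\varepsilon}$ is NP-hard in $\mathbb R^4$.*

**Proof.** Let $v_t=(t,t^2,t^3,t^4)$ for $t=1,\dots,k$, and let $K$ be their convex hull. For each ordered pair $(i,j)$ of adjacent vertices of $G$, let $y_{ij}$ be the affine function with
$$y_{ij}(v_t)=2-3\,\frac{t-i}{j-i}-(3k+6)(t-i)^2(t-j)^2 .$$
Its value is $2$ at $v_i$, $-1$ at $v_j$, and at most $-4$ at every other $v_t$. For $x\in K$ put
$$I(x)=\{i: y_{ij}(x)>0\text{ for some neighbor $j$ of $i$}\}.$$

We claim that $I(x)$ is a clique. Write $x=\sum_t\lambda_tv_t$ as a convex combination, and suppose that $y_{ij}(x)>0$ and $y_{i'j'}(x)>0$ with $i\ne i'$. The second inequality gives $\lambda_i<2\lambda_{i'}$. If $j\ne i'$, the first gives $\lambda_i>2\lambda_{i'}$. Hence $j=i'$, which proves the claim.

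For any set $J$ of vertices of $G$, the set $P_J=\{x\in K: I(x)\subseteq J\}$ is a convex polytope. Let $P_i=P_{\{i\}}$. It contains a neighborhood of $v_i$ in $K$, so it is full-dimensional.

If $J$ is nonempty and independent, the claim gives $P_J=\bigcup_{i\in J}P_i$. A coloring of $G$ therefore yields a convex cover with one piece per color.

Conversely, if $i$ and $j$ are adjacent, then $y_{ij}=y_{ji}=1/2$ at the midpoint of $[v_i,v_j]$. This midpoint is outside $S$, so no piece contains both $v_i$ and $v_j$. A convex cover therefore yields a coloring with at most one color per piece.

The last assertion follows from Zuckerman's theorem [21] that approximating the chromatic number of a $k$-vertex graph within $k^{1-\varepsilon}$ is NP-hard. □

**Remark 2.** The optimal cover in this proof merges whole regions, and the lower bound uses only finitely many midpoints. So the hardness also holds for $Z$-covers, with $Z$ the set of vertices of the regions, and for covers with a given tolerance. Neither Theorem 4 nor Theorem 5 extends to $\mathbb R^4$ unless P = NP.
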